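# The Gamut Problem for Dynamic Transport between RGB Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the frames of the RGB transport model of Fitschen, Laus and Steidl can leave the RGB cube when both given images lie in it. For gray-value images, the continuous transport never exceeds the given range. For color images we obtain three answers. Transitions between constant images always stay in the cube if and only if the exponent of the energy satisfies $p\ge p^*\approx1.458$. For monochrome images and $p=2$, the largest possible value is exactly $(1+\sqrt3)/2$. For general images there is no bound at all, for any $p\in(1,2]$, even if the images are smooth, positive and of equal mass. Each kind of violation is shared by all minimizers of the discrete model on sufficiently fine grids. The proofs rest on the observation that the model charges the exchange between two channels to the third one.

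## 1 Introduction

An interpolated image can be displayed only if its values lie in the admissible range. For gray-value images and the dynamic transport of Benamou and Brenier [1], this is guaranteed by McCann's theory [13]. Fitschen, Laus and Steidl [6] extended the staggered grid scheme of Papadakis et al. [14] to color images by treating the three channels as an additional, periodic direction. They note that their model does not enforce the range (the gamut problem), and consider numerical effects the most likely cause of the small violations in their experiments.

In this paper we determine how large the violation can be for exact minimizers. We treat the constrained model of [6] for images of equal mass, together with its continuous counterpart, in which pixels and time steps are infinitesimal while the number of channels remains three. On a cycle of length three, the averaging of fluxes has a peculiar effect: the flux from red to blue is weighted by the amount of *green*. Each channel thus acts as a catalyst for the other two, and it can be profitable to gather it where it is needed. We show that this concentration can be arbitrarily strong.

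Related models of vector-valued transport were proposed by Chen et al. [3] and Craig et al. [4]. There, as for the graph metrics in [5, 7], the weight of an edge depends on its own two endpoints. Erbar et al. [5] showed that such geodesics between two vertices of a triangle charge the third vertex. Gangbo et al. [7] found geodesics between positive states that touch the boundary of the simplex. Both results concern supports rather than upper bounds. For transport with creation and destruction of mass, Liero et al. [11] proved that the Hellinger–Kantorovich density is convex along the flow, so that upper bounds persist. We know of no earlier sharp bound, or proof of unboundedness, for color transport.

Our passage to the discrete model uses a standard duality gap argument, compare [7, 8]. For the convergence of scalar schemes see [2, 10].

Section 2 collects facts on gray-value transport and Section 3 sets up the models. Constant, monochrome and general images are treated in Sections 4, 5 and 6. Section 7 summarizes the results, and three technical proofs are placed in the Appendix.

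## 2 Dynamic Optimal Transport

Throughout, $p\in(1,2]$, $\frac1p+\frac1q=1$ and $h(s):=|s|^q/q$. We set
$$J_p(w,s):=\frac{|w|^p}{p\,s^{p-1}}\quad\text{for }s>0,$$
with $J_p(0,0):=0$ and $J_p:=+\infty$ otherwise. This function is convex and positively homogeneous, hence subadditive.

We need the following facts for $p=2$, see [1, 13] and [15, Chapter 5]. Let $\rho_0,\rho_1$ be bounded densities of equal mass on a square $\Omega$. The optimal map $T$ between them is monotone and $\rho_0$-a.e. injective. Put $X_t:=(1-t)\,\mathrm{id}+tT$, $\rho_t:=(X_t)_\#\rho_0$ and $v(t,X_t(x)):=T(x)-x$. Then $(\rho,\rho v)$ is the unique minimizer of $\iint J_2(m,\rho)$ subject to $\partial_t\rho+\operatorname{div}m=0$ with no flux through $\partial\Omega$. For $\rho_0$-a.e. $x$ we have
$$\rho_t(X_t(x))^{-1/2}\ge(1-t)\rho_0(x)^{-1/2}+t\rho_1(T(x))^{-1/2}.\tag{1}$$
By the monotonicity of $T$, the field $v$ has a Lipschitz extension to $[\sigma,1-\sigma]\times\mathbb R^2$ for each $\sigma>0$.

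## 3 Transport Models

The channels red, green and blue are indexed by $k=1,2,3$ modulo 3. The given images $f^0,f^1$ have the same mass $\int\sum_kf^i_k\,dx$. Let $K$ be the skew-symmetric matrix defined by
$$(Ku)_k:=u_{k+1}-u_{k-1}.$$
Its range consists of the vectors with sum zero.

The model of [6] uses $N_1\times N_2\times3$ cells, frames $F^0,\dots,F^P$ and fluxes on the cell faces, which vanish on the spatial boundary. Its energy depends on the means of fluxes over opposite faces. For the three color fluxes $M_{k\pm1/2}$ of a pixel, put $U_k:=-\frac12(M_{k-1/2}+M_{k+1/2})$. This change of variables is bijective, and the color part of the divergence becomes
$$3(M_{k+1/2}-M_{k-1/2})=-6(KU)_k.$$
Hence the exchange between two channels is the variable $U_k$ of the third. To remove the factor 6, we multiply lengths and fluxes by 6, so that the images live on $\Omega:=[0,6]^2$.

Let $M$ now denote the spatial fluxes and $\bar M$ their means over opposite faces. Let $\bar F:=\frac12(F^{n-1}+F^n)$ during the $n$-th time step. Regarding these arrays as piecewise constant functions, we can write the model, up to a constant factor, as follows.

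**Discrete Transport Problem:**
$$\min\int_0^1\!\!\int_\Omega\sum_kJ_p\big((\bar M_k,U_k),\bar F_k\big)\quad\text{subject to}\quad P(F^n-F^{n-1})+\operatorname{div}M^n=KU^n.\tag{D}$$
Here $F^0$ and $F^P$ are the pixel means of $f^0$ and $f^1$. Minimizers exist by [6, Proposition 2].

**Continuous Transport Problem:**
$$\min\int_0^1\!\!\int_\Omega\sum_kJ_p\big((m_k,u_k),f_k\big)\quad\text{subject to}\quad\partial_tf+\operatorname{div}m=Ku.\tag{C}$$
The unknowns are integrable functions. With $D_k\psi:=(\nabla\psi_k,(K^{\rm T}\psi)_k)$, the constraint means that
$$\int_\Omega f^1\!\cdot\psi(1)-f^0\!\cdot\psi(0)=\int_0^1\!\!\int_\Omega\sum_k\big(f_k\partial_t\psi_k+(m_k,u_k)\cdot D_k\psi\big)\tag{2}$$
for all $\psi\in C^1([0,1]\times\Omega;\mathbb R^3)$. Finite energy forces $f\ge0$, so only upper bounds are at issue.

We call $(f,\phi)\in C^1\times C^2$ a *regular solution* if $f>0$ on $[0,1]\times\Omega$ and
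$$\partial_t\phi_k+\tfrac1q|D_k\phi|^q=0,\qquad\partial_tf_k+\operatorname{div}(f_kv_k)=(K(bf))_k,\tag{3}$$
where $(v_k,b_k):=|D_k\phi|^{q-2}D_k\phi$, the fields $v_k$ are tangent to $\partial\Omega$, and $bf$ is the componentwise product.

The second equation is linear in $f$. Replacing $t$ by $t_0+\lambda t$ and $\phi$ by $\operatorname{sgn}(\lambda)|\lambda|^{p-1}\phi$ preserves (3). Thus the length of the time interval is immaterial.

**Proposition 1.** *Let $(f,\phi)$ be a regular solution and $f^i:=f(i,\cdot)$ for $i=0,1$.*

i) *The triple $(f,fv,fb)$ is the unique minimizer of* (C).

ii) *For any minimizers of* (D) *with $P,N_1,N_2\to\infty$ and any frame indices with $n/P\to t$, we have*
$$\liminf\,\max F^n\ge\max_{x,k}f_k(t,x).$$

We prove this in Appendix A. It shows that an overshoot of a regular solution cannot be removed by refining the grid.

## 4 Constant Images

Let $f^i\equiv c^i$. By homogeneity we may assume that $c^0,c^1$ belong to $\Sigma:=\{c\ge0:c_1+c_2+c_3=1\}$. Dropping $m$ and averaging over $\Omega$ does not increase the energy, and it decreases the energy if $m\ne0$. Hence the minimizers of (C) have $m=0$ and solve, at almost every point, the problem
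$$\min\int_0^1\sum_kJ_p(u_k,c_k)\,dt\quad\text{subject to}\quad\dot c=Ku,\quad c(0)=c^0,\quad c(1)=c^1.\tag{P}$$
With $a:=K^{\rm T}\phi$, system (3) reduces to
$$\dot c=Ku,\qquad u_k=c_kh'(a_k),\qquad\dot a=Kh(a),\qquad a_1+a_2+a_3=0.\tag{4}$$
Conversely, $\phi$ is recovered from $a$ by integrating $\dot\phi=-h(a)$.

Since $K$ is skew-symmetric, the quantities
$$E:=\sum_kc_kh(a_k)\qquad\text{and}\qquad\sum_k|a_k|^qa_k$$
are conserved. The energy of a solution on $[0,1]$ is $(q-1)E$. The planes $\{a_k=0\}$ are invariant, so each $a_k$ keeps its sign. For $p=2$, the equation for $a$ is the classical periodic Volterra lattice [9] with three sites.

The function $(4q-2)2^{-q}-(q-2)$ is strictly decreasing for $q\ge2$, positive at 3 and negative at 4. We denote its zero by $q^*$ and the conjugate exponent by $p^*$:
$$(q^*-2)\,2^{q^*}=4q^*-2,\qquad q^*\approx3.182,\qquad p^*\approx1.458.$$

**Lemma 2.** *Let $(c,a)$ solve* (4) *with $E>0$. Consider a time at which $c\ge0$ and $\dot c_3=0$.*

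i) *If $c_3=0$, then $\ddot c_3<0$.*

ii) *If $p\ge p^*$, $c>0$, $c_3\ge\max(c_1,c_2)$ and the three channels are not all equal, then $\ddot c_3>0$.*

*For $p<p^*$ there is a positive solution with $c_3>\max(c_1,c_2)$, $\dot c_3=0$ and $\ddot c_3<0$ at some time.*

*Proof.* The condition $\dot c_3=0$ says that $u_1=u_2=:\bar u$. In both cases $\bar u=0$ would imply $E=0$. Hence $a_1$ and $a_2$ are nonzero and have the same sign. After rescaling time we may assume that $\bar u>0$ and $a=(y,z,-1)$ with $y,z>0$ and $y+z=1$. Then $u_3=-c_3$, and (4) gives
$$\dot u_1=(\bar u+c_3)y^{q-1}-\frac{\bar u}{p}\,\frac{1-z^q}{y},\qquad\dot u_2=-(\bar u+c_3)z^{q-1}+\frac{\bar u}{p}\,\frac{1-y^q}{z}.$$
Therefore
$$\ddot c_3=(\bar u+c_3)R-\bar u\,Q/p,\qquad R:=y^{q-1}+z^{q-1},\qquad Q:=\omega(y)+\omega(z),$$
where
$$\omega(s):=\frac{1-s^q}{1-s}=q\int_0^1(1-\theta+\theta s)^{q-1}\,d\theta.$$

i) Since $q\ge2$, we have $R\le1$ and $\omega(s)\ge1+s$. Thus $Q/p\ge3/2>R$.

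ii) By symmetry let $y\le z$. From $c_3\ge c_1=\bar uy^{1-q}$ we obtain
$$\ddot c_3/\bar u\ge\Gamma(y):=R+1+(z/y)^{q-1}-Q/p.$$
We differentiate with respect to $y\in(0,\frac12]$, where $z=1-y$. The term $R$ is nonincreasing, and the derivative of $(z/y)^{q-1}$ is at most $-4(q-1)$. Since $\omega$ is increasing and convex, $-Q'\le\omega'(1)=q(q-1)/2$. Hence
$$\Gamma'\le-4(q-1)+\tfrac12(q-1)^2<0,$$
because $q<4$. It follows that
$$\Gamma(y)\ge\Gamma(\tfrac12)=\tfrac2q\big((4q-2)2^{-q}-(q-2)\big)\ge0.$$
Equality throughout requires $y=\frac12$ and $c_3=c_1$, that is, $c_1=c_2=c_3$.

For $p<p^*$ we have $\Gamma(\frac12)<0$. It suffices to take the initial values $a=(\frac12,\frac12,-1)$ and $c=(1,1,1+\varepsilon)$ with small $\varepsilon>0$. ∎

Part i) keeps minimizers away from the boundary of $\Sigma$. Let $\mathbf g:=(\frac13,\frac13,\frac13)$ denote gray.

**Proposition 3.** *For $c^0\ne c^1$ in $\Sigma$, problem* (P) *has exactly one minimizer. On $(0,1)$ it is positive and solves* (4) *with $E>0$. It is the uniform limit, as $s\to0$, of the minimizers between the colors $(1-s)c^i+s\mathbf g$.*

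The proof can be found in Appendix B.

**Theorem 4.** *The minimizer of* (C) *stays in $[0,1]^3$ for all pairs of constant images in $[0,1]^3$ of equal mass if and only if $p\ge p^*$. For $p<p^*$, the cube is left by a regular solution.*

*Proof.* Let $p\ge p^*$. Suppose that $\max_{k,t}c_k(t)$ exceeds all values at $t=0$ and $t=1$. It is then attained at an interior time, say in channel 3. The color at this time is not gray, since gray has the smallest maximal channel among all colors of the same mass. Lemma 2 ii) gives $\ddot c_3>0$, a contradiction.

For $p<p^*$, restrict the last solution of Lemma 2 to a short interval around the given time. Then divide it by its largest value at the two endpoints. ∎

The two exponents used in the experiments of [6], $p=2$ and $p=1.5$, both lie above this threshold. We will also need the transition from red to blue.

**Lemma 5.** *Let $(c,a)$ belong to the minimizer from $(1,0,0)$ to $(0,0,1)$. Then $a=(\alpha,-\gamma,\beta)$ with $\alpha,\beta>0$ and $\gamma=\alpha+\beta$. Moreover, $\alpha(t)=\beta(1-t)$ and $c_1(t)=c_3(1-t)$. On $[\frac12,1)$, the function $\gamma$ increases to $\infty$ and $\beta\gamma^q$ is bounded.*

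*Proof.* The symmetry follows from uniqueness, by reversing time and exchanging channels 1 and 3. Thus $a_1(\frac12)=a_3(\frac12)\ne0$. The signs are constant, and $\dot c_3=u_1-u_2$ has the sign of $a_1$, so $a_1>0$. Now
$$\dot\alpha=h(\gamma)-h(\beta)>0,\qquad\dot\beta=h(\alpha)-h(\gamma)<0,\qquad\dot\gamma=h(\alpha)-h(\beta).\tag{5}$$
Hence $\gamma$ increases for $t\ge\frac12$. If it were bounded, the solution would extend to $t=1$ with $\dot c_2(1)=h'(\beta(1))>0$. This contradicts $c_2\ge0=c_2(1)$.

Finally, $\gamma^{q+1}-\alpha^{q+1}-\beta^{q+1}$ is conserved, and $\beta\gamma^q\le\gamma^{q+1}-\alpha^{q+1}$. ∎

**Remark 6.** For $p=2$, the violet halfway between red and blue contains a definite amount of green. Use a time $\tau$ with origin at the midpoint, scaled so that $\alpha=\beta=1$ at $\tau=0$, and let $\phi_2(0)=0$.

Then $w:=\alpha\beta=2/\gamma$ satisfies $\dot w^2=1-w^3$. Blue is therefore reached at $\tau_1=\frac13\mathrm B(\frac13,\frac12)$, where $\mathrm B$ is the Beta function. Further, $c\cdot\phi=E\tau$ and $\frac{d}{d\tau}(\phi_3-\beta)=w$. As $\tau\to\tau_1$, we have $\beta\to0$, and conservation of $E$ gives $\phi_3-c\cdot\phi=c_1\gamma+c_2\alpha\to0$. Thus $E\tau_1=\int_0^{\tau_1}w=\frac13\mathrm B(\frac23,\frac12)$. At the midpoint $E=\frac12+\frac32c_2$, so that there
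$$c_2=\frac{2\,\mathrm B(2/3,1/2)}{3\,\mathrm B(1/3,1/2)}-\frac13\approx0.0767.$$

## 5 Monochrome Images

In this section $p=2$. We call $f^i=\rho_ic^i$ *monochrome* if $c^i\in\Sigma$ and $\rho_i$ is a bounded scalar density. An example is the pair of a red and a blue Gaussian in [6].

**Lemma 7.** *Along a positive solution of* (4) *in $\Sigma$, the function $\sqrt{1-c_k}$ is concave wherever $c_k\ge\frac19$.*

*Proof.* For $p=2$, system (4) gives $\dot c_3=c_1a_1-c_2a_2$ and $2\ddot c_3=2c_3a_3^2-c_1a_1^2-c_2a_2^2$. With $w:=\sqrt{1-c_3}$ we obtain
$$-4w\ddot w=2\ddot c_3+\frac{\dot c_3^2}{c_1+c_2}=a_3^2\Big(2c_3-\frac{c_1c_2}{c_1+c_2}\Big)\ge a_3^2\,\frac{9c_3-1}{4}.\qquad∎$$

**Theorem 8.** *Let $p=2$, and let $f^i=\rho_ic^i$ be monochrome images of equal positive mass with values in $[0,1]^3$. Then* (C) *has the unique minimizer $f=\rho_t\,c(t)$, where $c$ solves* (P)*, and*
$$f_k\le\frac{1+\sqrt3}{2}\approx1.366.$$
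*This value is attained. Every smaller constant is exceeded by a regular solution with monochrome end images in the cube.*

*Proof.* **Optimality.** For $p=2$, the energy is the sum of a spatial part and a color part. Summing over the channels bounds the spatial part from below by the minimal gray-value energy between $\rho_0$ and $\rho_1$. Integrating over $\Omega$ bounds the color part from below by the mass times the minimum of (P). The admissible triple $(\rho c,\rho vc,\rho u)$ attains both bounds.

**Uniqueness.** Any other minimizer $(\tilde f,\tilde m,\tilde u)$ also attains both bounds. Hence $\sum_k\tilde f_k=\rho$ and $\tilde m_k=\tilde f_kv$. Put
$$(\tilde c,\tilde w)(t,x):=(\tilde f/\rho,\ \tilde u/\rho)(t,X_t(x)).$$
We test (2) with a cutoff in time multiplied by functions transported by the Lipschitz extension of $v$. This gives $\partial_t\tilde c=K\tilde w$ for $\rho_0$-a.e. $x$. Since $X_0$ and $X_1$ are a.e. injective, the boundary values are $\tilde c(i,x)=c^i$. The color part of the energy is the $\rho_0$-integral of the energies of these paths. Thus almost every one of them minimizes (P), and $\tilde c=c$.

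**The bound.** Let $\mu_i:=\max_kc^i_k\in[\frac13,1]$, so that $\rho_i\le1/\mu_i$. Set
$$(y,z):=(1-t)\big(\sqrt{1-\mu_0},\sqrt{\mu_0}\big)+t\big(\sqrt{1-\mu_1},\sqrt{\mu_1}\big).$$
By (1) we have $\rho_t\le z^{-2}$. Moreover, $\sqrt{1-c_k}\ge y$. Indeed, on a maximal interval where this fails we would have $c_k>\frac13$. By Lemma 7, the function $\sqrt{1-c_k}-y$ would be concave and negative there, with zero boundary values, which is impossible.

The point $(y,z)$ lies in the convex hull of the arc of the unit circle from $(0,1)$ to $(\sqrt{2/3},\sqrt{1/3})$. Hence it lies above the chord, that is, $z\ge1-\lambda y$ with $\lambda:=\sqrt{2-\sqrt3}$. Since $(1-\lambda y)^2-(1-\lambda^2)(1-y^2)=(y-\lambda)^2$, we conclude that
$$f_k\le\frac{1-y^2}{(1-\lambda y)^2}\le\frac1{1-\lambda^2}=\frac{1+\sqrt3}{2}.$$

**Sharpness.** The functions
$$c(t)=\big(1-\tfrac23t^2,\ \tfrac13t^2,\ \tfrac13t^2\big),\qquad a(t)=\big(0,\ -\tfrac2t,\ \tfrac2t\big)$$
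solve (4). Their restriction to $[\sigma,1]$ joins $(1-\sigma^2)(1,0,0)+\sigma^2\mathbf g$ to $\mathbf g$. By Propositions 1 and 3, $c$ is therefore the minimizer from red to gray.

Let $\vartheta$ be a smooth increasing diffeomorphism of $[0,6]$ with $\min\vartheta'=1/\sqrt3$. Take $\rho_0\equiv1$ and $T(x):=(\vartheta(x_1),\vartheta(x_2))$. Then $\rho_1\le3$, so both images lie in the cube. Along the trajectory of a point where both derivatives are minimal,
$$f_1=\frac{1-2t^2/3}{(1-t+t/\sqrt3)^2}.$$
This equals $(1+\sqrt3)/2$ at $t=(3-\sqrt3)/2$.

On $[\sigma,1]$ this solution is regular. Its potential is the sum of the smooth gray-value potential and the potential of $c$. Its end values are at most $1+O(\sigma)$, so normalizing and letting $\sigma\to0$ proves the last assertion. ∎

The same formula shows that the bound is attained when a pure red square turns into a white square of one third of its area.

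## 6 General Images

Our main result shows that no such bound survives once the color may vary within an image.

**Theorem 9.** *Let $p\in(1,2]$, $\Lambda\ge1$ and $\delta\in(0,\frac12)$. There are smooth images $f^0,f^1\colon\Omega\to(0,1]^3$ of equal mass with the following properties.*

i) *The unique minimizer of* (C) *is smooth and satisfies $\max_xf_2(t,x)>\Lambda$ for all $t\in[\delta,1-\delta]$.*

ii) *If $P,N_1,N_2$ are sufficiently large, then every minimizer of* (D) *has an entry larger than $\Lambda$ in each frame with $n/P\in[\delta,1-\delta]$.*

All functions will depend on one spatial variable only, which we call $x\in[0,6]$. The construction has three steps. We first find potentials whose green flow contracts strongly and then expands again. Next we show that they carry a positive solution. Finally we let this flow compress a narrow green spike.

In the rest of this section, $(c,a)$ is the transition from red to blue of Lemma 5, and $\bar\phi(t)$ is its potential.

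### 6.1 Focusing of the Green Channel

Insert $\phi=\bar\phi(t)+\frac12x^2A(t)$ into the first equation of (3). The terms of order $x^2$ give the Riccati system
$$\dot A_k=-|a_k|^{q-2}A_k^2-h'(a_k)(K^{\rm T}A)_k,\tag{6}$$
that is,
$$\begin{aligned}\dot A_1&=-\alpha^{q-2}A_1^2+\alpha^{q-1}(A_2-A_3),\\ \dot A_2&=-\gamma^{q-2}A_2^2+\gamma^{q-1}(A_1-A_3),\\ \dot A_3&=-\beta^{q-2}A_3^2+\beta^{q-1}(A_1-A_2).\end{aligned}$$
Let $A^\varepsilon$ be the solution with $A^\varepsilon(\frac12)=\varepsilon(1,0,-1)$.

**Lemma 10.** *There is $\varepsilon_0>0$ such that $A^\varepsilon$ exists on $(0,1)$ for all $\varepsilon\in[0,\varepsilon_0]$. The function*
$$L(t):=\int_{1/2}^t\gamma^{q-2}A_2^{\varepsilon_0}\,ds$$
*satisfies $L(t)=L(1-t)$ and increases to $\infty$ on $[\frac12,1)$.*

*Proof.* By symmetry, $A_k(1-t)=-A_{4-k}(t)$. It suffices to consider $t\ge\frac12$ and $\varepsilon>0$.

**Signs.** From (4) and (6) we get
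$$\frac{d}{dt}\,c\cdot A=-\sum_kc_k|a_k|^{q-2}A_k^2.$$
Since $c\cdot A=0$ at $t=\frac12$, we have $c\cdot A<0$ afterwards. Just after $t=\frac12$, both $A_1$ and $A_2$ are positive. As long as they are nonnegative, $c\cdot A<0$ forces $A_3<0$. At a first zero of $A_1$ or $A_2$, the derivative of that component would then be positive, which is impossible. Hence $A_1,A_2>0>A_3$.

**Existence.** Put $B:=-A_3$ and $S:=\max\big(A_1/h(\alpha),\,A_2/h(\gamma)\big)$. When the first quotient is the larger one, (5) gives
$$\frac{d}{dt}\frac{A_1}{h(\alpha)}\le\frac q\alpha\Big(A_2+B-S\big(h(\gamma)-h(\beta)\big)\Big)\le\frac q\alpha\big(B+Sh(\beta)\big).$$
When the second is the larger one, the same estimate holds for it with $q/\gamma$ in place of $q/\alpha$. Further,
$$\dot B\le\beta^{q-2}B^2+\beta^{q-1}h(\gamma)S.$$
All coefficients are bounded on $[\frac12,1)$, by Lemma 5 and $q\ge2$. Thus $Z:=S+B$ satisfies $\dot Z\le C(Z+Z^2)$ almost everywhere, with $Z(\frac12)=O(\varepsilon)$. For small $\varepsilon$ it stays bounded, so $A$ exists up to $t=1$.

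**Divergence.** Put $y_1:=A_1/\alpha$ and $y_2:=A_2/\gamma$. Using $A_3<0$, $\dot\alpha\le h(\gamma)$ and $\dot\gamma\le h(\gamma)$, we find
$$\dot y_1\ge\alpha^{q-1}\Big(\frac\gamma\alpha y_2-y_1^2-\frac1q\Big(\frac\gamma\alpha\Big)^qy_1\Big),\qquad\dot y_2\ge\gamma^{q-1}\Big(\frac\alpha\gamma y_1-y_2^2-\frac1qy_2\Big).$$
By Lemma 5, we have $(\gamma/\alpha)^q\le\frac54$ near $t=1$. There the smaller of $y_1,y_2$ has positive derivative whenever it is at most $\frac14$. Hence $y_2\ge y_0$ near $t=1$ for some $y_0>0$, and
$$\dot L\ge y_0\gamma^{q-1}\ge y_0\,q\,\dot\gamma/\gamma.$$
Since $\gamma\to\infty$, we obtain $L\to\infty$. ∎

### 6.2 A Positive Background

The second equation of (3) does not preserve positivity, so a positive solution has to be constructed. For quadratic potentials, $c(t)/x$ is a solution to leading order. We therefore switch the quadratic term on and off slowly in the variable $\log x$.

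**Lemma 11.** *Let $I=[\sigma,1-\sigma]$ with $0<\sigma<\frac12$. There are a smooth solution $(f^{\rm b},\phi)$ of* (3) *on $I\times[0,6]$, with $f^{\rm b}>0$ and $\partial_x\phi=0$ near $x=0$ and $x=6$, and a trajectory $X$ of $v_2$ in $(0,6)$, such that:*

i) *the function $\ell(t):=\int_{1/2}^t\partial_xv_2(s,X(s))\,ds$ satisfies $|\ell-L|<1$ on $I$;*

ii) *for $j=1,3$, the equality $v_j(t,X(t))=v_2(t,X(t))$ holds for only finitely many $t\in I$.*

*Proof.* For small $\eta>0$, put $x=e^{\zeta/\eta}$ and $s=x^2$. We look for a solution of the form
$$\phi=\bar\phi(t)+\tfrac12x^2\Psi(t,\zeta),\qquad\partial_x\phi=x\,\Xi(t,\zeta),\qquad f^{\rm b}=Z(t,\zeta)/x.$$
Set
$$\tilde a_k:=a_k+\tfrac s2(K^{\rm T}\Psi)_k,\qquad\mu_k:=(s\,\Xi_k^2+\tilde a_k^2)^{1/2},\qquad\nu_k:=\mu_k^{q-2}\Xi_k.$$
Then $v_k=x\nu_k$ and $b_k=\mu_k^{q-2}\tilde a_k$. The first equation of (3), its $x$-derivative and the second equation become
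$$\partial_t\Psi_k=-\tfrac2s\big(h(\mu_k)-h(a_k)\big),\qquad\partial_t\Xi_k+\eta\nu_k\partial_\zeta\Xi_k=-\nu_k\Xi_k-b_k(K^{\rm T}\Xi)_k,\tag{7}$$
$$\partial_tZ_k+\eta\,\partial_\zeta(\nu_kZ_k)=(K(bZ))_k.\tag{8}$$
No $a_k$ vanishes on $I$. Hence, for bounded $\Psi,\Xi$ and small $s$, all coefficients are smooth up to $s=0$. At $s=0$, the first right-hand side in (7) equals $-|a_k|^{q-2}\Xi_k^2-h'(a_k)(K^{\rm T}\Psi)_k$.

Choose $\theta\in C_c^\infty(-4,-2)$ with $0\le\theta\le1=\theta(-3)$. At $t=\frac12$ we prescribe
$$\Psi=\varepsilon_0\theta(\zeta)(1,0,-1),\qquad\Xi=\Psi+\tfrac\eta2\partial_\zeta\Psi,\qquad Z=c(\tfrac12).$$
Multiply $s=e^{2\zeta/\eta}$ by a fixed cutoff in $C_c^\infty(-6,0)$ that equals 1 on $[-5,-1]$, and regard $\zeta\in[-6,0]$ as a periodic variable. Then $s\to0$ in $C^\infty$ as $\eta\to0$.

The limit system consists of ordinary differential equations in $t$. By Lemma 10 it has the smooth solution
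$$\Psi=\Xi=A^{\varepsilon_0\theta(\zeta)}(t),\qquad Z=c(t).$$
We apply Lemma 12 of Appendix C, first to (7) and then to (8). For small $\eta$ it gives smooth solutions on $I$ that converge to this limit in $C^\infty$. In particular, $Z>0$.

The characteristic speeds are $O(\eta)$, and $(\Psi,\Xi,Z)=(0,0,c)$ is a solution for every $s$. For small $\eta$, our solution therefore equals $(0,0,c)$ outside a compact subset of $(-4,-2)$. Thus the cutoff has no effect, and we can extend the solution by $(0,0,c)$ to all $\zeta$.

The difference $d:=\partial_x\phi-x\Xi$ vanishes at $t=\frac12$, and by (7) it satisfies $\partial_td_k=-b_k(K^{\rm T}d)_k$. Hence $d=0$, and (3) holds for $x>0$. For $x\le e^{-4/\eta}$ we have $\phi=\bar\phi$ and $f^{\rm b}=c(t)/x$. In this region any function of $x$ times $c(t)$ is a solution. We replace $1/x$ there by a positive function that joins it smoothly and is smooth up to $x=0$.

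Let $X$ be the trajectory of $v_2$ with $\zeta=-3$ at $t=\frac12$. It satisfies $\dot\zeta=\eta\nu_2$. Along it we therefore have, in $C^\infty(I)$,
$$\partial_xv_2=\nu_2+\eta\partial_\zeta\nu_2\to\gamma^{q-2}A_2^{\varepsilon_0},\qquad\frac{v_2-v_j}{X}\to\gamma^{q-2}A_2^{\varepsilon_0}-|a_j|^{q-2}A_j^{\varepsilon_0}.$$
The first limit gives i). The second limit is real analytic and nonzero at $t=\frac12$ for $j=1,3$. So, for some $n$, its derivatives of orders $0,\dots,n$ have no common zero on $I$. This property persists for small $\eta$ and gives ii). ∎

### 6.3 Transport of a Narrow Spike

*Proof of Theorem 9.* By Lemma 10, we can choose $\sigma<\delta$ with
$$L_*:=L(1-\sigma)\ge L(1-\delta)+\log\Lambda+4.$$
Take $(f^{\rm b},\phi)$ and $X$ from Lemma 11. From now on $\phi$ is fixed, and we vary only the solution of the linear equation in (3).

Let $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$. For small $w>0$, let $g\ge0$ solve
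$$\partial_tg+\partial_x(v_2g)=0,\qquad g(\tfrac12,x)=\chi\big((x-X(\tfrac12))/w\big).$$
By the method of characteristics, $g$ is bounded uniformly in $w$ and supported in $|x-X(t)|\le Cw$. Moreover,
$$\max_xg(t,x)\to e^{-\ell(t)}\quad\text{as }w\to0,\text{ uniformly on }I.\tag{9}$$
The function $(0,g,0)+r$ solves the linear equation in (3) if
$$\partial_tr+\partial_x(vr)=K(br)+b_2\,g\,(1,0,-1),\qquad r(\tfrac12,\cdot)=0.$$
The source acts only on channels 1 and 3. Integration along characteristics and Gronwall's inequality yield
$$\|r\|_\infty\le C\sup_Y\big|\{t\in I:|Y(t)-X(t)|\le Cw\}\big|,$$
where $Y$ ranges over the trajectories of $v_1$ and $v_3$.

We claim that this supremum tends to zero as $w\to0$. Otherwise, by compactness, some trajectory $Y$ would coincide with $X$ on a set of positive measure. At almost every time in this set their velocities would agree, contrary to Lemma 11 ii). Hence $\|r\|_\infty\to0$.

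Choose $\kappa>0$ with $\kappa f^{\rm b}\le\frac12e^{1-L_*}$. Then choose $w$ so small that $\|r\|_\infty<\kappa\min f^{\rm b}$ and, by (9) and Lemma 11 i),
$$e^{-L(t)-1}\le\max_xg(t,x)\le e^{-L(t)+1}\quad\text{on }I.$$
Now
$$f:=\kappa f^{\rm b}+(0,g,0)+r$$
is positive, and $(f,\phi)$ is a regular solution on $I$. At $t=\sigma$ and $t=1-\sigma$, all its values are at most $2e^{1-L_*}$. For $t\in[\delta,1-\delta]$ we have
$$\max_xf_2(t,x)\ge e^{-L(1-\delta)-1}\ge e^{3-L_*}\Lambda>2e^{1-L_*}\Lambda.$$

Divide $f$ by $2e^{1-L_*}$ and rescale $I$ to $[0,1]$. The new interval $[\delta,1-\delta]$ corresponds to a subset of the old one. The end images have equal mass because (3) conserves mass. Proposition 1 i) now gives assertion i).

If assertion ii) failed, there would be a sequence of refining grids and frames with $\max F^n\le\Lambda$. Along a subsequence, $n/P$ would converge to some $t\in[\delta,1-\delta]$, contradicting Proposition 1 ii). ∎

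## 7 Summary and Conclusions

We have obtained the following picture of the gamut problem.

i) Between constant images the color path is unique. It respects the cube for all pairs exactly when $p\ge p^*$.

ii) For monochrome images and $p=2$, the sharp bound is $(1+\sqrt3)/2$.

iii) For general images there is no bound independent of the resolution, for any $p\in(1,2]$.

iv) These violations belong to the model itself and persist under grid refinement. If the range matters, it has to be imposed, for instance by the box constraint suggested in [6].

The upper bounds in i) and ii) concern the continuous problem. A fixed grid may add its own errors. Theorem 9 uses very narrow structures and gives no rate, so it is compatible with small violations at moderate resolution.

Two questions remain open.

1) How fast does the largest overshoot grow with the number of pixels?

2) Does the penalized model of [6] satisfy a bound that depends only on $p$ and its regularization parameter?

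## Appendix A. Proof of Proposition 1

Let $V(\xi):=|\xi|^{q-2}\xi$ and
$$G(w,s,\xi):=J_p(w,s)+s|\xi|^q/q-w\cdot\xi.$$
For $s\ge0$, Young's inequality shows that $G\ge0$, with equality only if $w=sV(\xi)$. By homogeneity, compactness and superlinear growth, for bounded $\xi$ and each $\varepsilon>0$ we have
$$|w-sV(\xi)|\le\varepsilon s+C_\varepsilon G(w,s,\xi).\tag{10}$$
The flows of the fields $v_k$ leave $\Omega$ invariant. Hence, for $t_*\in[0,1]$ and $\chi\in C^1(\Omega;\mathbb R^3)$, the method of characteristics gives a $C^1$ solution of the linear system
$$\partial_t\psi_k+V(D_k\phi)\cdot D_k\psi=0,\qquad\psi(t_*)=\chi.\tag{11}$$
By (3), it satisfies $\int f^0\cdot\psi(0)=\int f(t_*)\cdot\chi$.

i) Let $\tilde f$, with fluxes $\tilde w_k=(\tilde m_k,\tilde u_k)$, be admissible with finite energy. By (2) with $\psi=\phi$, its energy exceeds that of $f$ by $\iint\sum_kG(\tilde w_k,\tilde f_k,D_k\phi)$. So $f$ is optimal, and every minimizer satisfies $\tilde w_k=\tilde f_kV(D_k\phi)$. Testing with the solution of (11) up to time $t_*$ gives $\int\tilde f(t_*)\cdot\chi=\int f(t_*)\cdot\chi$. Hence $\tilde f=f$.

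ii) We first build a competitor for (D). Average $f(n/P)$ over the pixels, the normal components of $fv$ over faces and time steps, and $fb$ over pixels and time steps. By the divergence theorem, these averages are admissible. They converge uniformly and $f>0$, so their energy tends to that of $f$. Thus the minimal discrete energy is at most the energy of $f$ plus $o(1)$.

Consider a discrete minimizer and write $W_k:=(\bar M_k,U_k)$. The function $\bar F$ is nonnegative and has fixed mass. By Young's inequality, $W$ is bounded in $L^1$.

For $\psi\in C^1$, let $\psi^n$ be the mean of $\psi(n/P)$ over the four corners of each pixel. In each direction, assign to a pixel the difference quotient between the corner means of its two opposite sides. The difference quotient of $\psi^n$ across a face is then exactly the average of these quantities over the two adjacent pixels. Summation by parts therefore involves $M$ only through $\bar M$.

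In time we use the identity
$$F^n\psi^n-F^{n-1}\psi^{n-1}=\bar F\,(\psi^n-\psi^{n-1})+(F^n-F^{n-1})\,\tfrac12(\psi^n+\psi^{n-1}).$$
All difference quotients converge uniformly. Hence, uniformly in $n$,
$$\int_\Omega F^n\!\cdot\psi^n-\int_\Omega f^0\!\cdot\psi(0)=\int_0^{n/P}\!\!\int_\Omega\sum_k\big(\bar F_k\partial_t\psi_k+W_k\cdot D_k\psi\big)+o(1).\tag{12}$$

Taking $\psi=\phi$ and $n=P$, and using the energy bound, we obtain $\iint\sum_kG(W_k,\bar F_k,D_k\phi)\to0$. By (10), it follows that $W_k-\bar F_kV(D_k\phi)\to0$ in $L^1$. Now let $n/P\to t_*$ and insert the solution of (11) into (12). This gives
$$\int_\Omega F^n\cdot\psi^n\to\int_\Omega f(t_*)\cdot\chi.$$

Suppose that $F^n\le C$ along a subsequence. Since the mass of $F^n$ is fixed, $F^n$ is then bounded in $L^1$, and we may replace $\psi^n$ by $\chi$. Testing with $\chi\ge0$ yields $f(t_*)\le C$. ∎

## Appendix B. Proof of Proposition 3

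**Bounds on $a$.** After a cyclic permutation and possibly a reversal of time, any solution of the equation for $a$ has $a_1,a_3\ge0$. Put $\gamma:=a_1+a_3$ and $D:=a_1-a_3$. Then
$$\dot D=2h(\gamma)-h(a_1)-h(a_3)\ge h(\gamma)\ge h(D),\qquad|\dot\gamma|\le h(\gamma).\tag{13}$$
Since $h$ is superlinear, all solutions on $(0,1)$ have $D$ bounded on each compact subinterval by a common constant. By (13), the same holds for $\int h(\gamma)$ and then for $\gamma$. Likewise, bounds on $a(0)$ and $a(1)$ give a bound on all of $[0,1]$.

**Compactness.** For $c\in\Sigma$, the path $(1-t^2)c+t^2\mathbf g$ has energy at most $C\int_0^1t^{2-p}\,dt$. Passing through gray, we see that the minimal energies in (P) are uniformly bounded.

Positive solutions of (4) on $[0,1]$ are unique minimizers, by Proposition 1. Hence their values of $E$ are uniformly bounded. Since $|u_k|^p\le qE$, they are uniformly Lipschitz.

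Take a sequence of such solutions whose endpoints converge to $c^0\ne c^1$. Along a subsequence, $c$ converges uniformly on $[0,1]$, $a$ converges locally uniformly on $(0,1)$, and $E$ converges. The limit solves (4), and it has $E>0$ because it is not constant. A zero of a channel in $(0,1)$ would be a local minimum, which Lemma 2 i) excludes. So the limit is positive on $(0,1)$. If $c^0,c^1>0$, then $a(0)$ and $a(1)$ stay bounded as well, and the limit is a positive solution on $[0,1]$.

**Positive endpoints.** Let $\mathcal S$ be the set of pairs of positive colors in $\Sigma$ that are joined by a positive solution. It contains the diagonal, and we have just shown that it is relatively closed.

The initial values $(c(0),a(0))$ of positive solutions on $[0,1]$ form an open subset of a four-dimensional affine space. On this set, the continuous map $(c(0),a(0))\mapsto(c(0),c(1))$ is injective, because minimizers are unique. By invariance of domain, $\mathcal S$ is open. By connectedness, it contains all pairs of positive colors.

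**General endpoints.** Let $(c,u)$ be admissible for (P). The path $(1-s)(c,u)+s(\mathbf g,0)$ has no larger energy, and it joins the colors $(1-s)c^i+s\mathbf g$. So the positive solutions between these colors have energy at most the infimum of (P). Every subsequential limit as $s\to0$ is therefore a minimizer with the asserted properties.

**Uniqueness.** Let $c$ be such a limit and let $\tilde c$ be another minimizer. Equality in the convexity inequality for $J_p$ gives $\tilde u_k=\tilde c_kh'(a_k)$. Thus $c$ and $\tilde c$ solve the same linear equation, and they have the same mass and the same value of $E$.

Consequently $\tilde c-c$ is orthogonal to $(1,1,1)$ and to $h(a)$, and hence parallel to $Kh(a)=\dot a\ne0$. The function $\dot a$ solves the same linear equation, so $\tilde c-c=\lambda\dot a$ with a constant $\lambda$. Since $a\not\equiv0$, uniqueness for its differential equation shows that $a$ does not tend to 0 as $t\to0$. By (13), neither does $\dot a$. From $\tilde c(0)=c(0)$ we conclude that $\lambda=0$. ∎

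## Appendix C. Perturbation of Diagonal Systems

**Lemma 12.** *Let $\mathbb T$ be a circle and let $I$ be a compact interval containing $\frac12$. For $\eta\ge0$, consider the system*
$$\partial_tY_i+\lambda_i^\eta(t,\zeta,Y)\,\partial_\zeta Y_i=R_i^\eta(t,\zeta,Y),\qquad Y(\tfrac12,\cdot)=Y_*^\eta,$$
*where $\lambda^0=0$. Suppose that it has a smooth solution $Y^0$ on $I\times\mathbb T$ for $\eta=0$. Suppose also that, as $\eta\to0$, the data converge in $C^\infty(\mathbb T)$ and the coefficients converge in $C^\infty$ on $\{|Y-Y^0|\le2\}$. Then for small $\eta$ there is a smooth solution on $I\times\mathbb T$, and it converges to $Y^0$ in $C^\infty$.*

*Proof.* The system is symmetric hyperbolic. It therefore has a local smooth solution, which continues as long as it stays in a compact subset of the domain of the coefficients and remains bounded in $C^1$, see [12, Chapter 2].

Put $D:=Y-Y^0$. While $\|D(t)\|_{C^1}\le1$, subtracting the equations and differentiating once gives
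$$\big|(\partial_t+\lambda_i^\eta\partial_\zeta)\,\partial_\zeta^jD_i\big|\le C\|D(t)\|_{C^1}+o(1),\qquad j=0,1.$$
Integration along characteristics and Gronwall's inequality yield $\|D(t)\|_{C^1}=o(1)$. Hence the solution exists on $I$. For $j\ge2$, the equation for $\partial_\zeta^jD$ is linear in this derivative, and the same argument applies by induction. The time derivatives are obtained from the equation. ∎

## References

[1] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.

[2] J. A. Carrillo, K. Craig, L. Wang and C. Wei. Primal dual methods for Wasserstein gradient flows. *Found. Comput. Math.* 22, 2022.

[3] Y. Chen, T. T. Georgiou and A. Tannenbaum. Vector-valued optimal mass transport. arXiv:1611.09946.

[4] K. Craig, N. García Trillos and Đ. Nikolić. Vector valued optimal transport: from dynamic to static formulations. arXiv:2505.03670.

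[5] M. Erbar, J. Maas and M. Wirth. On the geometry of geodesics in discrete optimal transport. *Calc. Var. Partial Differential Equations* 58:19, 2019.

[6] J. H. Fitschen, F. Laus and G. Steidl. Transport between RGB images motivated by dynamic optimal transport. arXiv:1509.06142.

[7] W. Gangbo, W. Li and C. Mou. Geodesic of minimal length in the set of probability measures on graphs. arXiv:1712.09266.

[8] S. Ishida and H. Lavenant. Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation. arXiv:2312.12213.

[9] M. Kac and P. van Moerbeke. On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. *Adv. Math.* 16, 1975.

[10] H. Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. arXiv:1909.08790.

[11] M. Liero, A. Mielke and G. Savaré. Fine properties of geodesics and geodesic λ-convexity for the Hellinger–Kantorovich distance. *Arch. Ration. Mech. Anal.* 247, 2023.

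[12] A. Majda. *Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables.* Springer, 1984.

[13] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[14] N. Papadakis, G. Peyré and E. Oudet. Optimal transport with proximal splitting. *SIAM J. Imaging Sci.* 7, 2014.

[15] F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.
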